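# A SHORT PROOF THAT A CONVEX LOSS TARGETING THE MEAN IS QUADRATIC

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Caponnetto proved that if a finite loss on $\mathbb R\times\mathbb R$ is convex in the prediction, and the mean of every two-point distribution minimizes its expectation, then the loss is a multiple of the squared loss plus a function of the output. We give a short, self-contained proof under the same hypotheses. By fixing the prediction and varying the distribution, we avoid any study of the points where the loss is differentiable.

In regression one minimizes an average loss in the hope of recovering the conditional mean of the output. It is therefore natural to ask which losses have this target.

Let the input-output pairs $(x,y)$ have law $\rho$. We write $V(f,y)=V_y(f)$ for the cost of predicting $f$ when the output is $y$. The expected loss of an estimator and the *regression function* are

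$$I^V(f)=\int V(f(x),y)\,d\rho(x,y),\qquad f_\rho(x)=\int y\,d\rho(y|x).$$

The squared loss has $f_\rho$ as its target because, for a distribution $\sigma$ with mean $m$ and finite variance,

$$\int (f-y)^2\,d\sigma(y)=(f-m)^2+\int (m-y)^2\,d\sigma(y).$$

For outputs in $(0,1)$, the convex loss $-y\log f-(1-y)\log(1-f)$ has the same target. In both examples the derivative with respect to $f$ has the form

$$V_y'(f)=\phi(f)\,(f-y), \tag{1}$$

with $\phi=2$ in the first and $\phi(f)=1/(f(1-f))$ in the second. Caponnetto [3] showed that, when outputs and predictions range over all of $\mathbb R$, the only convex losses with this target are essentially the squared ones.

The factorization (1) is classical for differentiable losses. For binary outputs it is due to Shuford, Albert and Massengill [9] (see also [7]), and in general it is a case of Osband's principle [4]. Its integrated form is Savage's representation of the losses targeting the mean as Bregman divergences, valid under mild regularity conditions [8, 1, 6]. One can also approach Caponnetto's theorem by establishing that representation and then asking when a Bregman divergence is convex in the prediction, a question studied in [2]. We use none of these results.

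The proof in [3] derives (1) and then shows, from monotonicity of the derivative, that $\phi$ is constant. We keep this plan and take the second step from [3]. Most of the work there, however, goes into (1). One proves that $V_y$ is differentiable at $y$, invokes differentiability of convex functions outside countable sets, chooses an unbounded sequence of outputs, and takes a limit through their common points of differentiability. At the end, the conclusion must be extended to the omitted predictions and outputs.

Our purpose is to replace all of this by one observation. At a *fixed* prediction $f$, the right derivative of the expected loss is an affine function of the mean $m$ of a distribution on two given points. It passes from nonnegative to nonpositive values as $m$ crosses $f$, so it vanishes at $m=f$. This gives (1) for every $f$ and every $y\ne f$ at once. Varying the weights of a mixture is itself a familiar device, used in [8] and in the study of order-sensitivity [5, Section 2.1].

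We first state the consequence for regression. It follows by applying Theorem 1 below, after taking $\rho=\delta_x\otimes\sigma$ for a fixed input $x$ and comparing $f_\rho$ with constant estimators.

**Corollary 1** (Caponnetto [3]). *Let $V:\mathbb R\times\mathbb R\to\mathbb R$ be convex in its first argument. Suppose that $f_\rho$ minimizes $I^V$ for every $\rho$ for which the defining integrals make sense. Then $V(f,y)=A(f-y)^2+B(y)$ for a constant $A\ge0$ and a function $B$.*

From now on, a prime denotes the **right** derivative. All we need about a convex function $F:\mathbb R\to\mathbb R$ is that its chord slopes are nondecreasing in each endpoint. Thus $F'$ exists and is finite everywhere, and

$$F'(s)\le\frac{F(t)-F(s)}{t-s}\le F'(t)\qquad(s<t). \tag{2}$$

By (2), $F'$ is nondecreasing, and it is $\le0$ to the left of any minimizer and $\ge0$ to the right. Also $F(t)-F(s)=\int_s^tF'$, since (2) places this increment between all lower and upper Riemann sums of the monotone function $F'$.

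**Theorem 1** (Caponnetto [3]). *For each $y\in\mathbb R$, let $V_y:\mathbb R\to\mathbb R$ be convex. Suppose that, for every probability measure $\sigma$ whose support consists of two points, the mean of $\sigma$ minimizes $f\mapsto\int V_y(f)\,d\sigma(y)$. Then there are a constant $A\ge0$ and a function $B$ such that*

$$V_y(f)=A(f-y)^2+B(y)\qquad\text{for all } f,y\in\mathbb R.$$

*Proof.* Fix $y<f<z$. Each $m\in(y,z)$ is the mean of the distribution on $\{y,z\}$ with weights proportional to $z-m$ and $m-y$. So $m$ minimizes the convex function $(z-m)V_y+(m-y)V_z$. The right derivative of this function at $f$,

$$(z-m)\,V_y'(f)+(m-y)\,V_z'(f),$$

is therefore $\ge0$ for $y<m<f$ and $\le0$ for $f<m<z$. Being affine in $m$, it vanishes at $m=f$. That is,

$$\frac{V_y'(f)}{f-y}=\frac{V_z'(f)}{f-z}\qquad(y<f<z).$$

The left side does not involve $z$ and the right side does not involve $y$, so both equal a number $\phi(f)$ depending only on $f$. This proves (1) for all $y\neq f$.

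Now let $s<t$. By (1), for every $y\notin\{s,t\}$ the inequality $V_y'(s)\le V_y'(t)$ reads

$$\bigl(\phi(t)-\phi(s)\bigr)\,y\le t\,\phi(t)-s\,\phi(s).$$

Since $y$ can be arbitrarily large and of either sign, $\phi(s)=\phi(t)$. Hence $\phi$ is a constant $2A$. Integrating (1) from $y$ to $f$ gives $V_y(f)=A(f-y)^2+V_y(y)$, and $A\ge0$ by convexity. $\square$
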